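\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\DB}{\mathscr{B}}
\newcommand{\ep}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\icx}{\geq_{\mathrm{icx}}}
\newcommand{\Fb}{\overline F}

\title{Calibrating Bregman--Wasserstein balls by the mean excess function}
\author{Claude}
\date{Autonomous unpublished manuscript}

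\begin{document}
\maketitle

\begin{abstract}
We ask which generator and which radius make the worst case over a Bregman--Wasserstein ball an upper bound on the true risk. Suppose that the mean excess function of the loss is bounded by a positive non-decreasing function $e$, and take the generator with $\phi''=1/e^2$. For an i.i.d.\ sample of size $n$, with probability at least $1-\delta$, the ball of radius $4(\sqrt{1+\log n}+\sqrt{\log(1/\delta)})^2/n$ around the empirical distribution contains a distribution that dominates the true one in increasing convex order. It therefore bounds all concave distortion risk measures at once, also for losses with atoms or infinite variance. The proof rests on a new transport--entropy inequality. The constant $4$ and the order $\log n$ are best possible. For Lipschitz $e$ and losses bounded below, the mean excess condition is also necessary, up to a constant factor. If moreover the mean excess is comparable to $e$ and $\delta\leq1/(3n)$, a ball around the capped sample is as accurate as any valid procedure, up to a constant factor, for each concave distortion that is affine at the most extreme levels. Below the cap, the generator can be estimated without any tail assumption. For convex quantile functions, the guarantee extends to all distortion riskmetrics and to intersections of balls.
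\end{abstract}

\section{Introduction}\label{sec:intro}

Let $F$ be an unknown loss distribution and let $F_n$ be the empirical distribution of $n$ independent observations from $F$. We look for a generator $\phi$ and a radius $\ep$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
H_g(F)\leq\sup\big\{H_g(G):\ \DB_\phi(G,F_n)\leq\ep\big\}
\end{equation}
for all distortion functions $g$ in a large class, and such that the right-hand side is as small as the data permit. Here $H_g$ is the Choquet integral with respect to $g$ and $\DB_\phi$ is the Bregman--Wasserstein divergence.

How to compute the supremum is by now well understood. \citet{bpv2024} treat the quadratic generator, \citet{pv2024} and \citet{tp2025} more general ones, and \citet{lvb2026} cover distortions of bounded variation, unimodality constraints and intersections of balls. In these papers, $\phi$ and $\ep$ are inputs that express the concerns of a decision maker. The outcome depends strongly on them. For example, \citet{lvb2026} show that around a positive unbounded reference the worst-case Expected Shortfall is infinite for the gamma deviance, while it is finite for the quadratic generator. To use a worst case as a capital requirement, one has to know what a generator assumes about the losses, and which radius then suffices.

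Two bodies of work are relevant. The first calibrates Wasserstein balls. \citet{ek2018} choose the radius so that the ball contains $F$, using the concentration bounds of \citet{fg2015} for light tails. \citet{gao2023} obtains radii of order $n^{-1/2}$ for expected losses under transport inequalities. \citet{wlm2022} allow general risk measures under moment bounds. Their radius for the $p$-Wasserstein distance is roughly $n^{-1/(2p)}$. They also observe that the ball need not contain $F$, and reach roughly $n^{-1/2}$ at the price of a factor that depends on the risk measure, such as $1/(1-\alpha)$ for Expected Shortfall at level $\alpha$. In all these results the cost is fixed in advance. For lower bounds on a heavy-tailed mean, \citet{vz2025} show that transport balls with continuous convex costs are inferior to relative entropy balls. For upper bounds, which are our subject, some assumption on the tail is unavoidable \citep{bs1956}.

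The second body of work bounds transport costs by relative entropy, following \citet{tal1996}. \citet{grst2017} relax the cost by means of the convex order, and \citet{grsst2018} characterize the resulting inequalities on the line for convex costs of the form $\theta(|x-y|)$. Such costs require tails that are at most exponential. \citet{ce2017} uses a Bregman cost for log-concave densities, with minus the log-density as generator. Neither setting includes lognormal or Pareto losses.

Our first contribution is a correspondence between generators and tails. If the mean excess function of $F$ is bounded by a positive non-decreasing function $e$, the appropriate generator is given by
\[
\phi''=1/e^2 .
\]
We prove that every distribution $Q$ is then within divergence $4\,\KL(Q\,|\,F)$ of a distribution that dominates $F$ in increasing convex order (Theorem~\ref{thm:TE}). The constant depends neither on $e$ nor on $F$. We deduce that \eqref{eq:goal} holds simultaneously for all concave distortion functions, with an explicit radius of order $\log(n/\delta)/n$ that involves only $n$ and $\delta$ (Theorem~\ref{thm:radius}). Neither the constant $4$ nor the order $\log n$ can be lowered (Proposition~\ref{prop:sharp}). Conversely, let $e$ be Lipschitz and $F$ bounded below. If some multiple of this radius is valid for all $n$ and $\delta$, even just for each Expected Shortfall separately, then the mean excess function is bounded by a multiple of $e$ (Theorem~\ref{thm:necessity}). In this sense the $2$-Wasserstein distance belongs to exponential tails, the Poisson deviance to Weibull tails of shape $1/2$, and the gamma deviance to Pareto tails.

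Our second contribution is that these balls lose only a constant factor against any other method. For Lipschitz $e$, we bound the amount by which the worst case around a capped sample exceeds $H_g(F)$. We then show that every upper confidence bound that is valid under the same tail assumption exceeds $H_g(F)$ by a fixed fraction of that amount (Theorem~\ref{thm:optimal}). The comparison holds for $\delta\leq1/(3n)$, at each $F$ whose mean excess is comparable to $e$ with some slack, and for each concave $g$ that is affine on an initial interval of length about $\log(n/\delta)/n$. Moreover, $e$ need not be known. A generator read off the empirical mean excess plot is valid below the cap for every $F$, and attains the same order of accuracy (Theorem~\ref{thm:learn}). The only remaining input is a bound on the mean excess at the cap.

Our third contribution treats non-concave distortions. Without a shape constraint, Value-at-Risk can require a radius of order $n^{-1/2}$. If the quantile function of $F$ is convex, as for a unimodal loss above its mode, the order $\log(n/\delta)/n$ suffices, and a ball around the capped sample contains $F$ itself (Theorem~\ref{thm:shape}). The intersection of the balls of several parties, as considered by \citet{lvb2026}, then becomes a confidence set (Corollary~\ref{cor:intersection}).

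Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} determines the generator and the radius, and Section~\ref{sec:accuracy} studies the accuracy of the bounds. Section~\ref{sec:shape} deals with shape constraints and intersections, and Section~\ref{sec:examples} gives examples. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\M$ be the set of cdfs on $\R$ with finite mean. For $G\in\M$, write $\overline G:=1-G$ and $\VaR_\alpha(G):=\inf\{x:G(x)\geq\alpha\}$. It is convenient to index quantiles by their tail probability, so we put
\[
q_G(u):=\VaR_{1-u}(G),\qquad \ES_{1-u}(G):=\frac1u\int_0^uq_G(v)\,\d v,\qquad0<u<1 .
\]
The function $q_G$ is non-increasing and right-continuous. The norm of $L^2(0,1)$ is denoted by $\lVert\cdot\rVert$, and $\KL(Q\,|\,F):=\int\log(\d Q/\d F)\,\d Q$ is the relative entropy.

For $g:[0,1]\to\R$ of bounded variation with $g(0)=0$, the distortion riskmetric is
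\[
H_g(G):=\int_{-\infty}^0\big(g(\overline G(x))-g(1)\big)\,\d x+\int_0^\infty g(\overline G(x))\,\d x ,
\]
whenever this is well defined. A distortion function is a non-decreasing $g$ with $g(0)=0$ and $g(1)=1$. If $g$ is also concave, we write $g'$ for its right derivative. When $g'(0)<\infty$, we have $H_g(G)=\int_0^1g'q_G\,\d u$.

We write $G\icx F$, and say that $G$ dominates $F$ in increasing convex order, if $\ES_\alpha(G)\geq\ES_\alpha(F)$ for all $\alpha\in(0,1)$. Concave distortion risk measures and stop-loss premiums respect this order. So do all lower semicontinuous law-invariant convex risk measures on an atomless $L^1$ space; see, e.g., \citet{bm2006}.

The stop-loss transform and the mean excess function of $F\in\M$ are
\[
\pi_F(x):=\int_x^\infty\Fb(z)\,\d z,\qquad e_F(x):=\frac{\pi_F(x)}{\Fb(x)}=\E[X-x\mid X>x],
\]
where $X$ has cdf $F$, and $e_F(x):=0$ if $\Fb(x)=0$.

\begin{definition}
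An envelope is a non-decreasing, right-continuous function $e:\R\to(0,\infty)$. It is an envelope of $F\in\M$ if $e_F(x)\leq e(x)$ whenever $F(x)>0$. The set of all such $F$ is denoted by $\mathcal F(e)$.
\end{definition}

\begin{lemma}\label{lem:class}
Let $F\in\M$ and let $e$ be an envelope. Then $F\in\mathcal F(e)$ if and only if
\[
\ES_\alpha(F)-\VaR_\alpha(F)\leq e\big(\VaR_\alpha(F)\big)\qquad\text{for all }\alpha\in(0,1).
\]
In that case, the support of $F$ is bounded below.
\end{lemma}

The function $e_F$ itself need not be monotone, and $F$ may have atoms and gaps. If $e_F\leq e$ is known only on $[x_0,\infty)$, our results apply to $\max(X,x_0)$. This loss dominates $X$ and has the same quantiles above $x_0$.

With an envelope $e$ we associate the generator $\phi_e$ with $\phi_e'(x)=\int_0^xe(z)^{-2}\,\d z$. Up to affine terms, these are exactly the strictly convex generators on $\R$ with a concave derivative. The Bregman divergence of $\phi_e$ is
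\begin{equation}\label{eq:B}
B_e(x,y):=\phi_e(x)-\phi_e(y)-\phi_e'(y)(x-y)=\int_y^x\frac{x-z}{e(z)^2}\,\d z .
\end{equation}
The Bregman--Wasserstein divergence \citep{cj2007} is
\begin{equation}\label{eq:BW}
\DB_e(G,Q):=\inf_{X\sim G,\ Y\sim Q}\E\,B_e(X,Y)=\int_0^1B_e\big(q_G(u),q_Q(u)\big)\,\d u .
\end{equation}
For the second equality, see \citet{pv2024}. It needs no moment condition: by \eqref{eq:B}, $B_e$ is a mixture of indicators of the quadrants $\{x>w,\,y\leq z\}$ and $\{x\leq w,\,y>z\}$, whose probabilities are all minimized by the comonotonic coupling. The ball of radius $\ep$ around $Q$ is
\[
\M_\ep(e,Q):=\big\{G\in\M:\DB_e(G,Q)\leq\ep\big\}.
\]

Finally, $Y_1,\ldots,Y_n$ is an i.i.d.\ sample from $F$ with empirical cdf $F_n$. For $\delta\in(0,1)$, we put
\begin{equation}\label{eq:t}
t=t_{n,\delta}:=\frac1n\Big(\sqrt{h_n}+\sqrt{\log(1/\delta)}\Big)^2,\qquad h_n:=\sum_{i=1}^n\frac1i\leq1+\log n .
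\end{equation}

\section{Generator and radius}\label{sec:main}

\subsection{A transport--entropy inequality}

Suppose that a model $Q$ is hard to distinguish statistically from $F$. Our main result states that a small ball around $Q$ then contains a model that is at least as risky as $F$.

\begin{theorem}[Transport--entropy inequality]\label{thm:TE}
Let $e$ be an envelope and $F\in\mathcal F(e)$. For every $Q\in\M$, there exists $G\in\M$ such that
\[
G\icx F\qquad\text{and}\qquad\DB_e(G,Q)\leq4\,\KL(Q\,|\,F).
\]
The same $G$ can be used for all envelopes of $F$.
\end{theorem}

One cannot in general take $G=F$. If $F$ has two atoms and $Q$ moves a small mass $s$ from one to the other, then $\DB_e(F,Q)$ is of order $s$, whereas $\KL(Q\,|\,F)$ is of order $s^2$.

The proof constructs $G$. We replace $\alpha\mapsto\ES_\alpha(F)-\VaR_\alpha(F)$ by its running maximum, and show that the result belongs to an auxiliary distribution without gaps. We then add to the quantiles of $Q$ the displacements that would restore the missing tail mass of this auxiliary distribution. They suffice for dominance, and their cost is controlled by Hardy's inequality, which is the source of the constant $4$.

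\subsection{Balls around the empirical distribution}

Theorem~\ref{thm:TE} cannot be applied to $Q=F_n$ directly, since $\KL(F_n\,|\,F)=\infty$ for continuous $F$. However, only a shortage of large observations matters. We measure it through the convex minorant of the uniform empirical cdf, using the representation that underlies the limit theorems of \citet{gp1983}.

\begin{theorem}[A universal radius]\label{thm:radius}
Let $e$ be an envelope, $F\in\mathcal F(e)$, $n\geq1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, there exists $G\in\M_{4t}(e,F_n)$ with $G\icx F$. In particular, on this event,
\[
\rho(F)\leq\sup_{G\in\M_{4t}(e,F_n)}\rho(G)
\]
for every functional $\rho$ on $\M$ that respects the increasing convex order. The event and $G$ are the same for all envelopes of $F$.
\end{theorem}

The risk measure may thus be chosen after the data have been seen. Parties that share a sample, and use different valid envelopes, may intersect their balls without enlarging the radius.

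\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $F$ be standard exponential, $e\equiv1$ and $0<c<4$. Then Theorem~\ref{thm:TE} fails with $c$ in place of $4$. For some $n$ and $\delta$, Theorem~\ref{thm:radius} fails with $ct$ in place of $4t$.
\item Let $F$ be the geometric distribution with $\Prob(X\geq j)=2^{-j}$, $j=0,1,\ldots$, and let $e\equiv2$, so that $F\in\mathcal F(e)$. There exist $c>0$ and concave distortion functions $g_n$ such that, for $\ep_n:=c\log n/n$,
\[
\Prob\Big(\sup_{G\in\M_{\ep_n}(e,F_n)}H_{g_n}(G)<H_{g_n}(F)\Big)\longrightarrow1 .
\]
\end{enumerate}
\end{proposition}

\subsection{Necessity of the mean excess condition}

We now let $e$ be Lipschitz continuous, which still allows Pareto tails of every index larger than one. For smooth $e$, the Lipschitz constant is at most $L$ if and only if $|\phi_e'''|\leq2L(\phi_e'')^{3/2}$, which is the usual self-concordance condition.

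\begin{theorem}[Characterization]\label{thm:necessity}
Let $e$ be a Lipschitz envelope and let $F\in\M$ have support bounded below. The following statements are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $F\in\mathcal F(Ce)$ for some $C>0$.
\item There exists $C>0$ such that, for every $Q\in\M$, some $G\icx F$ satisfies $\DB_e(G,Q)\leq C\,\KL(Q\,|\,F)$.
\item There exists $C>0$ such that, for all $n\geq1$ and $\delta,\alpha\in(0,1)$,
\[
\Prob\Big(\ES_\alpha(F)\leq\sup_{G\in\M_{Ct}(e,F_n)}\ES_\alpha(G)\Big)\geq1-\delta .
\]
\end{enumerate}
\end{theorem}

Hence relying on the generator $\phi_e$ in the sense of (iii) is the same as assuming that the mean excess function is at most of order $1/\sqrt{\phi_e''}$.

\section{Accuracy of the bounds}\label{sec:accuracy}

In this section and the next, we assume that $t\leq1/8$. A single very large observation does not invalidate an upper bound, but it can make the bound far too large. We therefore cap the sample, as is customary in robust estimation. Let $k:=\lceil4nt\rceil$, let $Y^c$ be the $k$th largest observation, and let $F_n^c$ be the empirical cdf of $\min(Y_i,Y^c)$, $i=1,\ldots,n$.

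\subsection{A known envelope}

For $F\in\mathcal F(e)$ and a concave distortion function $g$ with $g'(0)<\infty$, define
\[
a_g(u):=g'(u)\,e\big(q_F(\max(u,t))\big),\quad0\leq u<1,\qquad\sigma_g:=\lVert a_g\rVert .
\]
We consider those $g$ for which
\begin{equation}\label{eq:resolved}
t\,a_g(0)^2\leq\sigma_g^2 .
\end{equation}
This condition limits the weight that $g$ gives to levels beyond the reach of the sample. It holds whenever $g$ is affine on $[0,t]$, in particular for $\ES_\alpha$ with $\alpha\leq1-t$.

\begin{theorem}[Optimality among all procedures]\label{thm:optimal}
Let $t\leq1/8$, let $e$ be an envelope with Lipschitz constant $L$, and let $F\in\mathcal F(e)$. Put $V_g:=\sup\{H_g(G):G\in\M_{36t}(e,F_n^c)\}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item With probability at least $1-\delta$, $H_g(F)\leq V_g$ for all concave distortion functions $g$.
\item With probability at least $1-\delta$, for all concave distortion functions $g$ with $g'(0)<\infty$ that satisfy \eqref{eq:resolved},
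\[
V_g\leq H_g(F)+(21+36L)\sqrt t\,\sigma_g .
\]
\item Suppose that $\delta\leq1/(3n)$ and that, for some $\kappa>0$,
\begin{equation}\label{eq:comparable}
\kappa\leq\frac{\ES_\alpha(F)-\VaR_\alpha(F)}{e(\VaR_\alpha(F))}\leq\frac56\qquad\text{for all }\alpha\in(0,1).
\end{equation}
Fix $g$ as in (ii). Let $T$ be any statistic such that $\Prob_{F'}(T\geq H_g(F'))\geq1-\delta$ for every $F'\in\mathcal F(e)$, where $\Prob_{F'}$ refers to an i.i.d.\ sample of size $n$ from $F'$. Then
\[
\Prob_F\Big(T\geq H_g(F)+\frac{\kappa}{10(1+L)}\sqrt t\,\sigma_g\Big)\geq1-\delta^{1/4}.
\]
\end{enumerate}
\end{theorem}

The statistic in (iii) may be designed for the particular pair $(F,g)$. The ball depends on neither, yet its margin is larger by at most a factor that involves only $\kappa$ and $L$. We have not tried to optimize this factor. Condition \eqref{eq:comparable} excludes distributions whose mean excess tends to zero. For those the bounds remain valid, but we do not claim that they are optimal.

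\subsection{An estimated generator}

We next build the generator from the mean excess plot of the capped sample. With $Y_{\min}:=\min_iY_i$, define the envelope
\[
\hat e(x):=8\max\big\{e_{F_n^c}(Y_i):\ Y_i\leq\max(x,Y_{\min}),\ Y_i<Y^c\big\},
\]
and put $\widehat\M:=\M_{4t}(\hat e,F_n^c)$. If $Y_{\min}=Y^c$, put $\widehat\M:=\{F_n^c\}$ instead. This ball depends only on the data and on $\delta$.

\begin{theorem}[Adaptation]\label{thm:learn}
Let $t\leq1/8$ and let $F\in\M$ be arbitrary. With probability at least $1-2\delta$, the following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Some $G\in\widehat\M$ satisfies $G\icx F^c$, where $F^c$ is the image of $F$ under $x\mapsto\min(x,Y^c)$. Moreover, for every concave distortion function $g$ with $g'(0)<\infty$,
\[
H_g(F)\leq\widehat V_g:=\sup_{G\in\widehat\M}H_g(G)+8t\,g'(0)\,e_F(Y^c).
\]
\item For every envelope $e$ of $F$ with Lipschitz constant $L$, and every such $g$ that satisfies \eqref{eq:resolved},
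\[
\widehat V_g\leq H_g(F)+C(1+L)\sqrt t\,\sigma_g ,
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The number $e_F(Y^c)$ in $\widehat V_g$ cannot be bounded from the data alone, and a bound for it has to be supplied by the user. It enters with the factor $t$ rather than $\sqrt t$. No such input is needed for a cover whose limit does not exceed $Y^c$.

\section{Shape constraints and intersections}\label{sec:shape}

Value-at-Risk does not respect the increasing convex order, and Theorem~\ref{thm:radius} does not extend to it. Let $F$ be uniform on $\{0,1\}$ and $e\equiv1$. To cover $\VaR_\alpha(F)=1$ for all $\alpha>1/2$, the radius must be at least $\frac12(F_n(0)-\frac12)_+$. This is of order $n^{-1/2}$ with probability bounded away from zero.

The obstacle is the gap in the support, and unimodality removes it. We assume that $q_F$ is convex. This means that $F$ has a non-increasing density, apart from a possible atom at its left endpoint. It holds for $\max(X,x_0)$ whenever $X$ is unimodal with a mode at or below $x_0$.

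\begin{theorem}[Convex quantile functions]\label{thm:shape}
Let $e$ be an envelope and let $F\in\mathcal F(e)$ have a convex quantile function.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item With probability at least $1-\delta$, some $G\in\M_{8t}(e,F_n)$ satisfies $q_G\geq q_F$. Hence \eqref{eq:goal} holds with $\phi=\phi_e$ and $\ep=8t$ simultaneously for all distortion functions.
\item If $t\leq1/8$, then $F\in\M_{200t}(e,F_n^c)$ with probability at least $1-2\delta$.
\end{enumerate}
\end{theorem}

A union bound gives the following consequence.

\begin{corollary}\label{cor:intersection}
Let $F$ have a convex quantile function. For $j=1,\ldots,J$, let party $j$ hold an envelope $e_j$ of $F$ and an i.i.d.\ sample of size $n_j$ from $F$, with capped empirical cdf $F^c_{(j)}$ and $t_j:=t_{n_j,\delta_j}\leq1/8$. The samples of different parties may be dependent. With probability at least $1-2\sum_j\delta_j$,
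\[
F\in\bigcap_{j=1}^J\M_{200t_j}\big(e_j,F^c_{(j)}\big).
\]
\end{corollary}

On this event, every distortion riskmetric that is defined at $F$ lies between its best and worst case over the intersection. This remains true if the intersection is restricted to convex quantile functions. An empty intersection rejects the parties' joint assumptions at level $2\sum_j\delta_j$.

\section{Applications}\label{sec:examples}

Table~\ref{tab:generators} lists the generators that correspond to standard loss models. For the asymptotics of their mean excess functions, see \citet[Section~3.4]{ekm1997}. All four envelopes are Lipschitz. For the distributions named in each row, \eqref{eq:comparable} holds once $\xi$ is large enough, because the ratio is continuous and positive and has positive finite limits as $\alpha\to0$ and $\alpha\to1$.

\begin{table}[htbp]
\centering
\footnotesize
\begin{tabular}{llll}
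\hline
Distribution & $e(x)$ & $\xi^2\phi_e''(x)$ & Divergence\\
\hline
Exponential, Gamma & $\xi$ & $1$ & squared $2$-Wasserstein distance\\
Weibull, shape $\tau<1$ & $\xi x^{1-\tau}$ & $x^{2\tau-2}$ & Poisson deviance for $\tau=1/2$\\
Lognormal & $\xi x/\log x$ & $(\log x)^2/x^2$ & --\\
Pareto, index $\nu>1$ & $\xi x$ & $1/x^2$ & gamma deviance\\
\hline
\end{tabular}
\caption{Envelopes and generators. The formulas apply above a positive threshold (at least $3$ in the lognormal case), below which $e$ is taken to be constant.}
\label{tab:generators}
\end{table}

\subsection{Example 1: exponential tails}

Suppose that the mean excess is at most $\xi$. By Theorem~\ref{thm:radius} and the Cauchy--Schwarz inequality, with probability at least $1-\delta$,
\[
H_g(F)\leq H_g(F_n)+\xi\sqrt{8t}\,\lVert g'\rVert
\]
for all concave distortion functions with $g'(0)<\infty$. For $n=10^4$ and $\delta=0.05$, we have $t\approx0.00236$, and the margin for $\ES_{0.975}$ is $0.87\xi$. For the exponential distribution with mean $\xi$, $\ES_{0.975}=4.69\xi$, and the normal approximation gives the margin $0.15\xi$. The larger margin buys validity in finite samples, for all these $g$ at once and for every distribution in the class.

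\subsection{Example 2: power tails}

Suppose that losses are positive and $\ES_\alpha(F)\leq(1+\xi)\VaR_\alpha(F)$ for all $\alpha$. Then the support of $F$ lies in some $[x_0,\infty)$ with $x_0>0$, and $e(x)=\xi\max(x,x_0)$ is an envelope. On this half-line, $\xi^2B_e(x,y)=x/y-1-\log(x/y)$. Since
\[
\sup_{r>0}\big\{cr-\lambda(r-1-\log r)\big\}=-\lambda\log(1-c/\lambda),\qquad\lambda>c\geq0,
\]
Theorem~\ref{thm:radius} and weak duality give, with probability at least $1-\delta$,
\[
H_g(F)\leq\inf_{\lambda>g'(0)\max_iY_i}\Big\{4\lambda\xi^2t-\lambda\int_0^1\log\Big(1-\frac{g'(u)\,q_{F_n}(u)}{\lambda}\Big)\,\d u\Big\}
\]
for all concave distortion functions with $g'(0)<\infty$. The bound needs no knowledge of the scale of the losses. It is finite, unlike the worst case around an unbounded reference in \citet{lvb2026}, because the sample is bounded.

For a Pareto distribution with index $\nu$ and $\alpha\leq1-t$, the optimal margin $\sqrt t\,\sigma_g$ of Theorem~\ref{thm:optimal} for $\ES_\alpha$ is of order $\sqrt t\,(1-\alpha)^{-1/2-1/\nu}$ if $\nu>2$. It is of order $t^{1-1/\nu}/(1-\alpha)$ if $1<\nu<2$.

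Finally, consider the eight portfolio models of \citet{lvb2026}, where an insurer uses the quadratic generator and a regulator the gamma deviance. By Theorem~\ref{thm:necessity}, the quadratic generator has property (iii) of that theorem for their Gamma, Inverse Gaussian and Weibull models, and for none of the other five. The gamma deviance, used above a threshold as in Table~\ref{tab:generators}, has it for all eight.

\begin{thebibliography}{99}
\small
\bibitem[Abramson and Pitman(2011)]{ap2011} J. Abramson and J. Pitman. Concave majorants of random walks and related Poisson processes. \emph{Combinatorics, Probability and Computing}, 20:651--682, 2011.
\bibitem[Bahadur and Savage(1956)]{bs1956} R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27:1115--1122, 1956.
\bibitem[B\"auerle and M\"uller(2006)]{bm2006} N. B\"auerle and A. M\"uller. Stochastic orders and risk measures: consistency and bounds. \emph{Insurance: Mathematics and Economics}, 38:132--148, 2006.
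\bibitem[Bernard et~al.(2024)]{bpv2024} C. Bernard, S. M. Pesenti and S. Vanduffel. Robust distortion risk measures. \emph{Mathematical Finance}, 34:774--818, 2024.
\bibitem[Carlier and Jimenez(2007)]{cj2007} G. Carlier and C. Jimenez. On Monge's problem for Bregman-like cost functions. \emph{Journal of Convex Analysis}, 14:647--655, 2007.
\bibitem[Cordero-Erausquin(2017)]{ce2017} D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. \emph{Canadian Journal of Mathematics}, 69:481--501, 2017.
\bibitem[Embrechts et~al.(1997)]{ekm1997} P. Embrechts, C. Kl\"uppelberg and T. Mikosch. \emph{Modelling Extremal Events for Insurance and Finance}. Springer, 1997.
\bibitem[Fournier and Guillin(2015)]{fg2015} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probability Theory and Related Fields}, 162:707--738, 2015.
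\bibitem[Gao(2023)]{gao2023} R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. \emph{Operations Research}, 71:2291--2306, 2023.
\bibitem[Gozlan et~al.(2017)]{grst2017} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Kantorovich duality for general transport costs and applications. \emph{Journal of Functional Analysis}, 273:3327--3405, 2017.
\bibitem[Gozlan et~al.(2018)]{grsst2018} N. Gozlan, C. Roberto, P.-M. Samson, Y. Shu and P. Tetali. Characterization of a class of weak transport-entropy inequalities on the line. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 54:1667--1693, 2018.
\bibitem[Groeneboom and Pyke(1983)]{gp1983} P. Groeneboom and R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Annals of Probability}, 11:328--345, 1983.
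\bibitem[Liu et~al.(2026)]{lvb2026} P. Liu, S. Vanduffel and C. Bernard. Robust distortion riskmetrics over Bregman--Wasserstein balls and their intersections. arXiv:2611.04021, 2026.
\bibitem[Mohajerin Esfahani and Kuhn(2018)]{ek2018} P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Mathematical Programming}, 171:115--166, 2018.
\bibitem[Pesenti and Vanduffel(2024)]{pv2024} S. M. Pesenti and S. Vanduffel. Optimal transport divergences induced by scoring functions. \emph{Operations Research Letters}, 57:107146, 2024.
\bibitem[Spitzer(1956)]{sp1956} F. Spitzer. A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society}, 82:323--339, 1956.
\bibitem[Talagrand(1996)]{tal1996} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6:587--600, 1996.
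\bibitem[Tam and Pesenti(2025)]{tp2025} B. Tam and S. M. Pesenti. Bounds for distributionally robust optimization problems. arXiv:2504.06381, 2025.
\bibitem[Van Parys and Zwart(2025)]{vz2025} B. P. G. Van Parys and B. Zwart. Robust mean estimation for optimization: the impact of heavy tails. arXiv:2503.21421, 2025.
\bibitem[Wu et~al.(2022)]{wlm2022} Q. Wu, J. Y.-M. Li and T. Mao. On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716, 2022.
\end{thebibliography}

\newpage
\appendix
\section{Proofs}

\subsection{Preliminaries}

Fix $F\in\M$ and write $q:=q_F$. Then $q(u)>x$ if and only if $u<\Fb(x)$. For $0<u<1$, put
\[
\Pi(u):=\int_0^u\big(q(v)-q(u)\big)\,\d v=\pi_F(q(u)),\qquad m(u):=\frac{\Pi(u)}u ,
\]
so that $m(u)=\ES_{1-u}(F)-\VaR_{1-u}(F)$. By Fubini's theorem, $\Pi(u)=\int_{(0,u]}w\,\d(-q)(w)$. Thus $\Pi$ is non-decreasing and right-continuous, $\Pi(0+)=0$, and integration by parts gives
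\begin{equation}\label{eq:increment}
q(v)-q(u)=\int_{(v,u]}\frac{\d\Pi(w)}w=m(u)-m(v)+\int_v^u\frac{m(w)}w\,\d w,\qquad v\leq u .
\end{equation}
As $\{x:\Fb(x)\leq u\}=[q(u),\infty)$, we also have, for Borel $\psi\geq0$,
\begin{equation}\label{eq:image}
\int_{\{0<\Fb<1\}}\psi(\Fb(x))\,\Fb(x)\,\d x=\int_{(0,1)}\psi\,\d\Pi .
\end{equation}

We repeatedly use the following \emph{comparison principle}, which follows by integrating over the level sets of $\psi$. If two measures on $(0,1)$ satisfy $\mu_1((0,u])\leq\mu_2((0,u])$ for all $u$, then $\int\psi\,\d\mu_1\leq\int\psi\,\d\mu_2$ for all non-increasing $\psi\geq0$. If $\psi$ is constant on $(0,t]$, the hypothesis is needed only for $u\geq t$.

\begin{proof}[Proof of Lemma~\ref{lem:class}]
Let $F\in\mathcal F(e)$ and $x=q(u)$. Then $\Fb(x)\leq u<1$, so that $m(u)=\pi_F(x)/u\leq e_F(x)\leq e(x)$. Conversely, suppose that $m\leq e(q)$, and let $u:=\Fb(x)\in(0,1)$. Then $q(u)\leq x$ and $e_F(x)=\ES_{1-u}(F)-x\leq m(u)\leq e(x)$. Finally, for $u\geq1/2$,
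\[
q(u)=\ES_{1-u}(F)-m(u)\geq\int_0^1q(v)\,\d v-e(q(1/2)).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lip}
If $e$ has Lipschitz constant $L$, then, for all $x,y\in\R$,
\[
x-y\leq e(y)\Big(\sqrt{2B_e(x,y)}+L\,B_e(x,y)\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $x>y$ and, by continuity in $L$, that $L>0$. Put $r:=L(x-y)/e(y)$ and $\ell:=\log(1+r)$. Inserting $e(z)\leq e(y)+L(z-y)$ in \eqref{eq:B} gives $L^2B_e(x,y)\geq r-\ell\geq\ell^2/2$. Hence $r=\ell+(r-\ell)\leq L\sqrt{2B_e(x,y)}+L^2B_e(x,y)$.
\end{proof}

\subsection{The transport--entropy inequality}

For $0\leq s\leq1$, let
\[
\Psi(s):=s+(1-s)\log(1-s)=\sum_{j\geq2}\frac{s^j}{j(j-1)},
\]
so that $\Psi(s)\geq s^2/2$ and $\Psi(1)=1$. For measurable $b:(0,1)\to[0,1]$, write $\bar b(u):=u^{-1}\int_0^ub$. Hardy's inequality states that $\int_0^1\bar b^{\,j}\leq(j/(j-1))^j\int_0^1b^j$, and $(j/(j-1))^j\leq4$ for $j\geq2$. Summing the series gives
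\begin{equation}\label{eq:hardy}
\int_0^1\Psi(\bar b)\,\d u\leq4\int_0^1\Psi(b)\,\d u .
\end{equation}

\begin{proposition}\label{prop:key}
Let $F\in\M$ have support bounded below, let $b:(0,1)\to[0,1]$ be measurable, and let $W$ be a random variable with values in $(0,1)$ such that
\begin{equation}\label{eq:deficit}
\Prob(W\leq u)\geq u-\int_0^ub(v)\,\d v,\qquad0<u<1 .
\end{equation}
Suppose that the distribution $Q$ of $q(W)$ belongs to $\M$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There exists $G\in\M$ with $G\icx F$ such that $\DB_e(G,Q)\leq4\int_0^1\Psi(b)\,\d u$ for every envelope $e$ of $F$.
\item If $q$ is convex and $q_G:=\max(q,q_Q)$, then $\DB_e(G,Q)\leq8\int_0^1\Psi(b)\,\d u$ for every envelope $e$ of $F$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $F$ is degenerate, then $Q=F$ and there is nothing to prove. Otherwise, put $q(1):=q(1-)$ and extend $\Pi$ and $m$ to $u=1$ by continuity. Then $m(1)>0$. For every envelope $e$ of $F$, Lemma~\ref{lem:class} and the right-continuity of $e$ give $m\leq e(q)$ on $(0,1]$.

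Replacing $b$ by its non-increasing rearrangement preserves \eqref{eq:deficit} and $\int\Psi(b)$. We may thus assume that $b$, and hence $\bar b$, is non-increasing. Define
\[
S(u):=u\big(1-\bar b(u)\big),\qquad R(v):=\inf\{u\in(0,1):S(u)\geq v\},
\]
with $\inf\emptyset:=1$. The function $S$ is continuous and non-decreasing, and $v\leq R(v)\leq1$. For $u,v\in(0,1)$, we have $u<R(v)$ if and only if $S(u)<v$. By \eqref{eq:deficit}, the $v$-quantile of $W$ is at most $R(v)$. Therefore
\begin{equation}\label{eq:QR}
q_Q(v)\geq q(R(v))\qquad\text{for a.e.\ }v .
\end{equation}

\emph{Step 1: an auxiliary quantile function.} For $0<u\leq1$, let
\[
\tilde m(u):=\max_{u\leq w\leq1}m(w),\qquad\tilde\Pi(u):=u\,\tilde m(u)=\sup_{c\geq1}\frac{\Pi(\min(cu,1))}c .
\]
The maximum is attained because $m$ is upper semicontinuous. The function $\tilde m$ is positive and non-increasing, and $\tilde\Pi\geq\Pi$. The last expression shows that $\tilde\Pi$ is non-decreasing. It also shows that $\tilde\Pi(0+)=0$, since $\Pi$ is bounded and $\Pi(0+)=0$. For $u<w$,
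\[
0\leq\tilde\Pi(w)-\tilde\Pi(u)\leq(w-u)\,\tilde m(u).
\]
Hence $\tilde\Pi$ is locally Lipschitz, with $0\leq\tilde\Pi'\leq\tilde m$ a.e. Put
\[
\tilde q(u):=\int_u^1\frac{\tilde\Pi'(w)}w\,\d w .
\]
By Fubini's theorem, $\int_0^u(\tilde q(v)-\tilde q(u))\,\d v=\tilde\Pi(u)$. In particular, $\tilde q$ is integrable, and \eqref{eq:increment} holds for $(\tilde q,\tilde\Pi,\tilde m)$. Define
\[
\Delta(v):=\tilde q(v)-\tilde q(R(v))\geq0,
\]
and let $G$ be the distribution of $q_Q+\Delta$ under Lebesgue measure on $(0,1)$. It belongs to $\M$ and does not depend on $e$.

\emph{Step 2: dominance.} Fix $s\in(0,1)$. For $0<w<1$, the set $\{v\in(0,s):v<w\leq R(v)\}$ has measure $(\min(w,s)-S(w))_+$. By \eqref{eq:increment} and Fubini's theorem,
\[
\int_0^s\big(q(v)-q(R(v))\big)\,\d v=\int_{(0,1)}K_s\,\d\Pi,\qquad\int_0^s\Delta(v)\,\d v=\int_{(0,1)}K_s\,\d\tilde\Pi,
\]
where $K_s(w):=\big(\min(1,s/w)-1+\bar b(w)\big)_+$. The function $K_s$ is non-increasing and $\Pi\leq\tilde\Pi$, so the first integral is at most the second. With \eqref{eq:QR}, we obtain
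\[
\int_0^sq\,\d v\leq\int_0^s(q_Q+\Delta)\,\d v\leq\int_0^sq_G\,\d v ,
\]
since $q_G$ is the non-increasing rearrangement of $q_Q+\Delta$. Thus $G\icx F$.

\emph{Step 3: the envelope along the displacement.} Let $e$ be an envelope of $F$. We claim that
\begin{equation}\label{eq:along}
e\big(q(w)+\tilde q(u)-\tilde q(w)\big)\geq\tilde m(u),\qquad0<u\leq w\leq1 .
\end{equation}
Choose $u^*\geq u$ with $m(u^*)=\tilde m(u)$. Then $\tilde m(u^*)=m(u^*)\leq e(q(u^*))$. As $e$ is non-decreasing, it suffices to show that $q(w)+\tilde q(u)-\tilde q(w)\geq q(u^*)$. This is clear if $u^*\geq w$. If $u^*<w$, then \eqref{eq:increment} and $\tilde m\geq m$ give
\begin{align*}
\tilde q(u)-\tilde q(w)\geq\tilde q(u^*)-\tilde q(w)&=\tilde m(w)-m(u^*)+\int_{u^*}^w\frac{\tilde m(r)}r\,\d r\\
&\geq q(u^*)-q(w).
\end{align*}

\emph{Step 4: a partial stop-loss bound.} We claim that
\begin{equation}\label{eq:partial}
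\int_{ru}^u\big(\tilde q(v)-\tilde q(u)\big)\,\d v\leq\Psi(1-r)\,\tilde\Pi(u),\qquad0\leq r\leq1 .
\end{equation}
For $r=0$ this is an equality. For $r>0$, the left-hand side equals $\tilde\Pi(u)-\tilde\Pi(ru)-ru\,(\tilde q(ru)-\tilde q(u))$. By \eqref{eq:increment}, the terms in $\tilde m(ru)$ cancel, and this is
\[
(1-r)\,u\,\tilde m(u)-ru\int_{ru}^u\frac{\tilde m(w)}w\,\d w\leq(1-r+r\log r)\,u\,\tilde m(u),
\]
because $\tilde m$ is non-increasing.

\emph{Step 5: the cost.} By \eqref{eq:B}, \eqref{eq:QR} and the monotonicity of $e$, for a.e.\ $v$,
\[
B_e\big(q_Q(v)+\Delta(v),q_Q(v)\big)\leq\int_0^{\Delta(v)}\frac{\Delta(v)-z}{e\big(q(R(v))+z\big)^2}\,\d z .
\]
Substitute $z=\tilde q(u)-\tilde q(R(v))$ with $v\leq u\leq R(v)$. By \eqref{eq:along} and $\tilde\Pi'\leq\tilde m$, the right-hand side is at most
\[
\int_v^{R(v)}\frac{\tilde q(v)-\tilde q(u)}{\tilde m(u)^2}\,\frac{\tilde\Pi'(u)}u\,\d u\leq\int_v^{R(v)}\frac{\tilde q(v)-\tilde q(u)}{\tilde\Pi(u)}\,\d u .
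\]
We integrate over $v$ and note that $v<u<R(v)$ if and only if $S(u)<v<u$. By \eqref{eq:BW} and \eqref{eq:partial} with $r=1-\bar b(u)$,
\[
\DB_e(G,Q)\leq\int_0^1\frac1{\tilde\Pi(u)}\int_{S(u)}^u\big(\tilde q(v)-\tilde q(u)\big)\,\d v\,\d u\leq\int_0^1\Psi(\bar b(u))\,\d u .
\]
Now \eqref{eq:hardy} proves (i).

\emph{Step 6: convex quantile functions.} Let $q$ be convex and $q_G=\max(q,q_Q)$. As $B_e(x,\cdot)$ is non-increasing on $(-\infty,x]$, \eqref{eq:QR} gives
\begin{align*}
\DB_e(G,Q)&\leq\int_0^1B_e\big(q(v),q(R(v))\big)\,\d v\\
&=\int_{q(1)}^{q(0+)}\frac1{e(z)^2}\int_{\{v:\,q(R(v))\leq z\}}(q(v)-z)_+\,\d v\,\d z .
\end{align*}
Fix $z\in(q(1),q(0+))$ and put $u:=\Fb(z)\in(0,1)$. As $q$ is continuous, $q(u)=z$. The condition $q(R(v))\leq z$ implies $R(v)\geq u$, and hence $v\geq S(u)$. By convexity, $q(u-cw)-q(u)\leq c\,(q(u-w)-q(u))$ for $0\leq c\leq1$ and $0<w<u$. Taking $c=\bar b(u)$, we see that the inner integral is at most
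\[
\int_{S(u)}^u\big(q(v)-q(u)\big)\,\d v\leq\bar b(u)^2\,\Pi(u)=\bar b(u)^2\,\pi_F(z).
\]
Therefore $\DB_e(G,Q)\leq\int\bar b^{\,2}\,\d\mu$, where $\mu$ is the image under $\Fb$ of the measure $\pi_F(z)e(z)^{-2}\,\d z$ on $(q(1),q(0+))$. Since $\pi_F\leq e\Fb$ there,
\[
\mu((0,u])\leq\int_{q(u)}^\infty\frac{\Fb(z)}{e(z)}\,\d z\leq\frac{\Pi(u)}{e(q(u))}\leq u .
\]
The comparison principle and Hardy's inequality give $\DB_e(G,Q)\leq\lVert\bar b\rVert^2\leq4\lVert b\rVert^2\leq8\int_0^1\Psi(b)\,\d u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TE}]
If $\KL(Q\,|\,F)=\infty$, take $G=F$. Otherwise, let $W$ have density $p:=(\d Q/\d F)\circ q$ on $(0,1)$. Then $q(W)$ has distribution $Q$, and \eqref{eq:deficit} holds with $b:=(1-p)_+$. As $p\log p-p+1\geq0$,
\[
\int_0^1\Psi(b)\,\d u=\int_{\{p<1\}}(p\log p-p+1)\,\d u\leq\int_0^1p\log p\,\d u=\KL(Q\,|\,F).
\]
The claim follows from Proposition~\ref{prop:key}(i).
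\end{proof}

\subsection{Uniform order statistics}

We represent the sample as $Y_i=q(U_i)$, where $U_1,\ldots,U_n$ are independent and uniform on $(0,1)$. Their order statistics are $U_{(1)}<\cdots<U_{(n)}$, and their empirical cdf is $E_n$. Thus $Y^c=q(U_{(k)})$ and $\Fb_n(x)=E_n(\Fb(x)-)$.

We use the following theorem of Sparre Andersen and \citet{sp1956}; see also \citet{ap2011}. Let $D_1,\ldots,D_n$ be exchangeable, and suppose that a.s.\ no two distinct non-empty subsets of them have the same arithmetic mean. Consider the pairs (length, increment) of the linear pieces of the least concave majorant of $j\mapsto D_1+\cdots+D_j$, $0\leq j\leq n$. As an unordered collection, they have the same distribution as the pairs $(|C|,\sum_{i\in C}D_i)$, where $C$ runs over the cycles of an independent uniform random permutation of $\{1,\ldots,n\}$.

\begin{lemma}\label{lem:minorant}
With probability at least $1-\delta$, there is a non-decreasing probability density $p$ on $(0,1)$ such that $\int_0^up\,\d v\leq E_n(u)$ for all $u$ and $\int_0^1p\log p\,\d u\leq t$.
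\end{lemma}

\begin{proof}
Put $U_{(n+1)}:=1$ and $D_i:=U_{(i+1)}-U_{(i)}$, $1\leq i\leq n$. Let $(n_l,A_l)$, $l=1,\ldots,N$, be the lengths and increments of the successive pieces of the concave majorant. Let $p=0$ on $(0,U_{(1)})$, and let $p=n_l/(nA_l)$ on the subsequent intervals of lengths $A_1,\ldots,A_N$. This is a non-decreasing probability density. By the majorant property, $\int_0^{U_{(j+1)}}p\leq j/n$ for $0\leq j\leq n$, so that $\int_0^up\leq E_n(u)$. It remains to bound
\[
\Lambda:=n\int_0^1p\log p\,\d u=\sum_{l=1}^Nn_l\log\frac{n_l}{nA_l}.
\]

By the theorem above, we may take $n_1,\ldots,n_N$ to be the cycle lengths of a uniform permutation. Given the permutation, $(U_{(1)},A_1,\ldots,A_N)$ is then Dirichlet with parameters $(1,n_1,\ldots,n_N)$. Let $0<r<1$, $\theta:=1-r$ and $\chi(z):=\log\Gamma(z+1)-z\log z+z$. The Dirichlet integral shows that the conditional expectation of $\exp(\theta\Lambda)$ is
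\begin{multline*}
\frac{\Gamma(n+1)}{\Gamma(rn+1)}\prod_{l=1}^N\Big(\frac{n_l}n\Big)^{\theta n_l}\frac{\Gamma(rn_l)}{\Gamma(n_l)}\\
=r^{-N}\exp\Big(\chi(n)-\chi(rn)-\sum_{l=1}^N\big(\chi(n_l)-\chi(rn_l)\big)\Big).
\end{multline*}
Now $\chi''(z)=\sum_{j\geq1}(z+j)^{-2}-1/z<0$. Hence $(\chi(z)-\chi(rz))/z=\int_r^1\chi'(vz)\,\d v$ is decreasing in $z$. As $\sum_ln_l=n$, the exponent is non-positive.

The number $N$ of cycles is a sum of independent Bernoulli variables with means $1/i$, $1\leq i\leq n$. Therefore
\[
\E\exp(\theta\Lambda)\leq\E\,r^{-N}=\prod_{i=1}^n\Big(1+\frac\theta{ri}\Big)\leq\exp\Big(\frac{\theta h_n}r\Big).
\]
Markov's inequality with $r=\sqrt{h_n/(nt)}$ gives $\Prob(\Lambda>nt)\leq\exp\big(-(\sqrt{nt}-\sqrt{h_n})^2\big)=\delta$.
\end{proof}

Let $\Omega_1$ be the event $\{\Lambda\leq nt\}$ of this proof, and let $\Omega_2$ be the same event for $1-U_1,\ldots,1-U_n$. Each has probability at least $1-\delta$. Given the sample, let $W$ be uniform on $\{U_1,\ldots,U_n\}$ and $W^c:=\max(W,U_{(k)})$. Then $q(W)$ and $q(W^c)$ have distributions $F_n$ and $F_n^c$. Moreover, $q_{F_n^c}(s)=q(\hat u(s))$ for a.e.\ $s$, where $\hat u(s):=U_{(\max(\lceil ns\rceil,k))}$.

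\begin{lemma}\label{lem:events}
In (b)--(d), assume that $t\leq1/8$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item On $\Omega_1$, $W$ satisfies \eqref{eq:deficit} for some $b$ with $\int_0^1\Psi(b)\,\d u\leq t$.
\item On $\Omega_1$, $U_{(k)}\leq8t$, and $W^c$ satisfies \eqref{eq:deficit} for some $b^c$ with $\int_0^1\Psi(b^c)\,\d u\leq9t$.
\item On $\Omega_2$, there is a non-increasing $\beta:(0,1)\to[0,3)$, constant on $(0,t]$, with $\lVert\beta\rVert\leq4\sqrt t$ and $E_n(u)\leq u(1+\beta(u))$ for $u\geq t$. Moreover, $U_{(k)}>t$ and
\[
s\leq\hat u(s)\big(1+\beta(\hat u(s))\big)\leq4\hat u(s),\qquad0<s<1 .
\]
\item On $\Omega_1\cap\Omega_2$, $\Fb(x)/2\leq\Fb_n(x)\leq4\Fb(x)$ for all $x<Y^c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $b:=(1-p)_+$ and argue as in the proof of Theorem~\ref{thm:TE}.

(b) As $\lVert b\rVert^2\leq2t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lowerE}
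u-E_n(u-)\leq\sqrt{2ut},\qquad0<u\leq1 .
\end{equation}
Hence $E_n(u-)>u/2>4t$ whenever $u>8t$. Since $E_n(U_{(k)}-)=(k-1)/n<4t$, we get $U_{(k)}\leq8t$. Thus $W^c\leq W+8t$, and we may take $b^c:=1$ on $(0,8t]$ and $b^c(u):=b(u-8t)$ for $u>8t$.

(c) By reflection, there is a non-increasing density $p$ with $E_n(u)\leq\int_0^up$ and $\int p\log p\leq t$. Put $c:=(p-1)_+$ and $\Theta:=(1+c)\log(1+c)-c$. Then $\Theta$ is non-increasing and $\int_0^1\Theta\leq t$. The elementary inequality $\Theta\geq c^2/(2+2c/3)$ gives $c\leq\sqrt{2\Theta}+2\Theta/3$. Hence $E_n(u)\leq u(1+\beta_0(u))$, where
\[
\beta_0(u):=\frac1u\int_0^u\sqrt{2\Theta}\,\d v+\frac{2t}{3u}.
\]
The function $\beta(u):=\beta_0(\max(u,t))$ is non-increasing and at most $\sqrt2+2/3<3$. By Hardy's inequality,
\[
\lVert\beta\rVert\leq2\sqrt{2t}+\frac{2t}3\sqrt{2/t}\leq4\sqrt t .
\]
As $E_n(t)<4t\leq k/n$, we have $U_{(k)}>t$. The last claim follows from $s\leq E_n(\hat u(s))$.

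(d) Let $x<Y^c$ and $u:=\Fb(x)$. The case $u=1$ is trivial. Otherwise $u>U_{(k)}>t$, so that $4t\leq E_n(u-)\leq4u$. If $u\leq8t$, then $E_n(u-)\geq4t\geq u/2$. If $u>8t$, the same lower bound follows from \eqref{eq:lowerE}.
\end{proof}

\subsection{Remaining proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
On $\Omega_1$, combine Lemma~\ref{lem:events}(a) and Proposition~\ref{prop:key}(i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In this proof, $g$ is concave and non-decreasing but not normalized; dividing by $g(1)$ changes nothing. If $e\equiv\xi$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
H_g(G)\leq H_g(Q)+\xi\,\lVert g'\rVert\sqrt{2\DB_e(G,Q)} .
\end{equation}

(i) Let $0<\eta<1$, $\ell:=\log(1/\eta)$, $g'(u):=\max(u,\eta)^{-1/2}$ and $z:=g'-g(1)$. Write $\bar z(u):=u^{-1}\int_0^uz$. Direct computation gives $g(1)\leq2$ and
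\[
\lVert z\rVert^2\leq\lVert g'\rVert^2=1+\ell,\qquad\int_0^1g'\bar z\,\d u=2\ell-1+2\sqrt\eta-g(1)^2\geq2\ell-5 .
\]
For small $\theta>0$, let $Q$ be the image of the density $1-\theta z$ on $(0,1)$ under $u\mapsto-\log u$. Then $K:=\KL(Q\,|\,F)=\frac12\theta^2\lVert z\rVert^2(1+o(1))$ as $\theta\downarrow0$. By concavity,
\[
H_g(F)-H_g(Q)=\int_0^1\big(g(u)-g(u-\theta u\bar z(u))\big)\,\frac{\d u}u\geq\theta(2\ell-5).
\]
Fix $c'\in(c,4)$. As $(2\ell-5)^2/(1+\ell)^2\to4$, we can choose $\eta$ and then $\theta$ such that
\[
H_g(F)>H_g(Q)+\lVert g'\rVert\sqrt{2c'K}.
\]
By \eqref{eq:CS}, every $G\icx F$ then satisfies $\DB_e(G,Q)>c'K$. This proves the first claim.

Choose $\tau\in(K,c'K/c)$ and $\delta_n:=\exp(-n\tau)$, so that $t_{n,\delta_n}\to\tau$. Let $A_n$ be the event that $H_g(F_n)+\lVert g'\rVert\sqrt{2ct_{n,\delta_n}}<H_g(F)$. On $A_n$, the ball of radius $ct_{n,\delta_n}$ contains no $G\icx F$. Under sampling from $Q$, $q_{F_n}\to q_Q$ in $L^1(0,1)$ a.s., so that $\Prob_Q(A_n)\to1$. By the law of large numbers, the log-likelihood ratio of $Q$ to $F$ is $n(K+o(1))$ with $\Prob_Q$-probability tending to one. Hence $\Prob_F(A_n)\geq\exp(-n(K+o(1)))>\delta_n$ for large $n$.

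(ii) Below, $c_1$ and $C$ denote positive absolute constants, and $C$ may change from line to line. Let $n\geq2$, $J:=\lfloor\log_2n\rfloor$, $p_i:=2^{-i}$ and
\[
g(s):=\sum_{j=1}^J2^{j/2}\min(s,p_j).
\]
Then $g'(p_i)\leq C2^{\min(i,J)/2}$ and $\lVert g'\rVert^2\leq CJ$. Let $\hat p_i$ be the fraction of observations that are at least $i$. For $i\leq J$, the slope of $g$ drops by $2^{i/2}$ at $p_i$. By concavity,
\begin{align*}
H_g(F_n)-H_g(F)&=\sum_{i\geq1}\big(g(\hat p_i)-g(p_i)\big)\\
&\leq Z:=\sum_{i\geq1}g'(p_i)(\hat p_i-p_i)-\sum_{i=1}^J2^{i/2}(p_i-\hat p_i)_+ .
\end{align*}
For $i\leq J$, we have $np_i\geq1$. The second and fourth moments of the binomial distribution and H\"older's inequality then give $\E(p_i-\hat p_i)_+=\frac12\E|p_i-\hat p_i|\geq c_1\sqrt{p_i/n}$. Hence $\E Z\leq-c_1J/\sqrt n$.

Replacing an observation $Y$ by $0$ changes $Z$ by at most $Cn^{-1}2^{\min(Y,J)/2}(1+(Y-J)_+)$. The second moment of this quantity is at most $CJ/n^2$. By the Efron--Stein inequality, $\operatorname{Var}Z\leq CJ/n$. Thus $Z\leq-c_1J/(2\sqrt n)$ with probability at least $1-C/J$. By \eqref{eq:CS}, the worst case exceeds $H_g(F_n)$ by at most $C\sqrt{J\ep_n}$. This is less than $c_1J/(2\sqrt n)$ if $c$ is small enough.
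\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
Since $\DB_{Ce}=\DB_e/C^2$, Theorems~\ref{thm:TE} and~\ref{thm:radius} show that (i) implies (ii) and (iii).

For the converse, let $L$ be the Lipschitz constant and fix $x$ with $s:=\Fb(x)\in(0,1/2]$. Note that $\ES_{1-s}(F)=x+e_F(x)$ and $-\log(1-s)<2s$. Let $Q$ be supported on $(-\infty,x]$ and $G\in\M_\ep(e,Q)$. Averaging Lemma~\ref{lem:lip} over the quantile levels in $(0,s)$ and using Jensen's inequality, we get
\begin{equation}\label{eq:unseen}
\ES_{1-s}(G)\leq x+e(x)\big(\sqrt{2\ep/s}+L\ep/s\big).
\end{equation}
Under (ii), let $Q$ be $F$ conditioned on $(-\infty,x]$. Then $\KL(Q\,|\,F)<2s$, and \eqref{eq:unseen} yields
\begin{equation}\label{eq:converse}
e_F(x)\leq\big(2\sqrt C+2LC\big)\,e(x).
\end{equation}
Under (iii), take $\delta:=\exp(-2sn)$. All observations are at most $x$ with probability $(1-s)^n>\delta$. This event therefore meets the event in (iii) for $\alpha=1-s$. We apply \eqref{eq:unseen} with $Q=F_n$ and $\ep=Ct$. As $n\to\infty$, $t\to2s$, and we obtain \eqref{eq:converse} again.

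Finally, let $x_0$ be the left endpoint of the support. If $x\geq x_0$ and $\Fb(x)>1/2$, then $e_F(x)/e(x)\leq2\pi_F(x_0)/e(x_0)$. This proves (i).
\end{proof}

\subsection{Proofs for Section~\ref{sec:accuracy}}

\begin{lemma}\label{lem:margin}
Let $t\leq1/8$. On $\Omega_2$, for every envelope $e$ of $F$ with Lipschitz constant $L$, every concave distortion function $g$ with $g'(0)<\infty$, every $\ep\geq0$ and every $G\in\M_\ep(e,F_n^c)$,
\[
H_g(G)\leq H_g(F)+\big(4\sqrt t+2\sqrt{2\ep}\big)\sigma_g+L\ep\,a_g(0).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:events}(c), $1-F_n^c(x)$ vanishes if $\Fb(x)\leq t$, and is at most $\Fb(x)(1+\beta(\Fb(x)))$ if $t<\Fb(x)<1$. Put $\psi(u):=g'(\max(u,t))\beta(u)$. The concavity of $g$ and \eqref{eq:image} give $H_g(F_n^c)-H_g(F)\leq\int\psi\,\d\Pi$. The function $\psi$ is non-increasing and constant on $(0,t]$. For $u\geq t$,
\[
\Pi(u)\leq u\,e(q(u))\leq\int_0^ue\big(q(\max(v,t))\big)\,\d v .
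\]
By the comparison principle,
\[
H_g(F_n^c)-H_g(F)\leq\int_0^1a_g\beta\,\d u\leq4\sqrt t\,\sigma_g .
\]
Next, $\hat u(s)\geq\max(s/4,t)$, so that $g'(s)\,e(q_{F_n^c}(s))\leq a_g(s/4)$ for a.e.\ $s$. The function $s\mapsto a_g(s/4)$ is bounded by $a_g(0)$ and has norm at most $2\sigma_g$. Lemma~\ref{lem:lip} and the Cauchy--Schwarz inequality give $H_g(G)-H_g(F_n^c)\leq2\sqrt{2\ep}\,\sigma_g+L\ep\,a_g(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Statement (i) holds on $\Omega_1$, by Lemma~\ref{lem:events}(b) and Proposition~\ref{prop:key}(i). Statement (ii) holds on $\Omega_2$, by Lemma~\ref{lem:margin} and \eqref{eq:resolved}, since $4+2\sqrt{72}<21$. For (iii), we use Le Cam's two-point method.

\emph{Step 1: the alternative.} Write $a:=a_g$, which is non-increasing, and $\theta:=\sqrt t/(5\sigma_g)$. By \eqref{eq:resolved}, $\theta a\leq1/5$. Define a probability density on $(0,1)$ by
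\[
f:=1+\theta a\ \text{ on }(0,1/2),\qquad f:=1-2\theta\int_0^{1/2}a\,\d v\ \text{ on }[1/2,1).
\]
Then $4/5\leq f\leq6/5$, and $\Phi(u):=\int_0^uf$ satisfies $u\leq\Phi(u)\leq6u/5$. Let $F'$ be the image of this density under $q$, so that $1-F'=\Phi(\Fb)$. Then $e_{F'}\leq\frac65e_F$, and $F'(x)>0$ only if $F(x)>0$. By \eqref{eq:comparable} and Lemma~\ref{lem:class}, $F\in\mathcal F(\frac56e)$, and hence $F'\in\mathcal F(e)$.

\emph{Step 2: its risk.} For $u<1/2$, we have $\theta u\,a(u)\leq\Phi(u)-u\leq u$, so that $g(\Phi(u))-g(u)\geq\theta u\,g'(2u)a(u)$. By \eqref{eq:image},
\[
H_g(F')-H_g(F)\geq\theta\int_{(0,1/2)}g'(2u)\,a(u)\,\d\Pi(u).
\]
By the Lipschitz property and \eqref{eq:comparable}, in which necessarily $\kappa<1$,
\[
\int_0^ue(q(v))\,\d v\leq u\,e(q(u))+L\,\Pi(u)\leq\frac{1+L}\kappa\,\Pi(u).
\]
Moreover, $g'(2u)\,a(u)\,e(q(u))\geq a(2u)^2$. The comparison principle yields
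\[
H_g(F')-H_g(F)\geq\frac{\theta\kappa}{1+L}\int_0^{1/2}a(2u)^2\,\d u=\frac\kappa{10(1+L)}\sqrt t\,\sigma_g .
\]

\emph{Step 3: change of measure.} We have
\[
\int_0^1\frac{\d u}f-1=\int_0^1\frac{(f-1)^2}f\,\d u\leq\frac54\cdot2\theta^2\sigma_g^2=\frac t{10}.
\]
As $\delta\leq1/(3n)$, we have $h_n\leq\log(1/\delta)$, and hence $nt\leq4\log(1/\delta)$. Let $A:=\{T<H_g(F')\}$, so that $\Prob_{F'}(A)\leq\delta$. By the Cauchy--Schwarz inequality,
\[
\Prob_F(A)^2\leq\Prob_{F'}(A)\,(1+t/10)^n\leq\delta^{3/5}.
\]
Thus $\Prob_F(A)\leq\delta^{1/4}$, and (iii) follows from Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We work on $\Omega_1\cap\Omega_2$ and hold the sample fixed.

(i) If $Y_{\min}=Y^c$, then $F_n^c\icx F^c$. Otherwise, let $F^\circ$ be the image of $F$ under $x\mapsto\min(\max(x,Y_{\min}),Y^c)$. For $Y_{\min}\leq x<Y^c$, Lemma~\ref{lem:events}(d) gives
\[
e_{F^\circ}(x)=\frac1{\Fb(x)}\int_x^{Y^c}\Fb(z)\,\d z\leq8\,e_{F_n^c}(x)\leq\hat e(x),
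\]
where we used that $e_{F_n^c}$ decreases between consecutive observations. Hence $F^\circ\in\mathcal F(\hat e)$. Moreover, $q_{F^\circ}(W)$ has distribution $F_n^c$. Proposition~\ref{prop:key} is deterministic, so it applies to $F^\circ$ although $F^\circ$ depends on the sample. With Lemma~\ref{lem:events}(a), it gives $G\in\widehat\M$ with $G\icx F^\circ\icx F^c$. In both cases,
\[
H_g(F)-H_g(F^c)=\int_{Y^c}^\infty g(\Fb(x))\,\d x\leq g'(0)\,\Fb(Y^c)\,e_F(Y^c),
\]
and $\Fb(Y^c)\leq U_{(k)}\leq8t$.

(ii) By Lemma~\ref{lem:events}(d), $e_{F_n^c}(x)\leq8e_F(x)\leq8e(x)$ for $Y_{\min}\leq x<Y^c$. Hence $\hat e\leq64e$ on $[Y_{\min},\infty)$ whenever $\hat e$ is defined. For $G\in\widehat\M$, define $G^+$ by $q_{G^+}:=\max(q_G,q_{F_n^c})$. Then $H_g(G)\leq H_g(G^+)$ and, by \eqref{eq:B}, $\DB_e(G^+,F_n^c)\leq64^2\cdot4t$. Also, $Y^c\leq q(t)$, so that $g'(0)e_F(Y^c)\leq a_g(0)$. The claim follows from Lemma~\ref{lem:margin} and \eqref{eq:resolved}.
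\end{proof}

\subsection{Proof for Section~\ref{sec:shape}}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Statement (i) holds on $\Omega_1$, by Lemma~\ref{lem:events}(a) and Proposition~\ref{prop:key}(ii).

For (ii), we work on $\Omega_1\cap\Omega_2$ and split the integral
\[
\DB_e(F,F_n^c)=\int_0^1B_e\big(q(s),q(\hat u(s))\big)\,\d s .
\]
By Lemma~\ref{lem:events}(b) and Proposition~\ref{prop:key}(ii), the set where $q(s)\geq q(\hat u(s))$ contributes at most $72t$. On its complement, $u:=\hat u(s)<s$. By convexity, $q(v)-q(s)\geq(q(u)-q(s))(s-v)/(s-u)$ for $v\leq u$. Integrating over $v\in(0,u)$ gives
\[
s\,e(q(s))\geq\Pi(s)\geq\frac{q(u)-q(s)}{s-u}\cdot\frac{us}2 .
\]
By Lemma~\ref{lem:events}(c), $(s-u)/u\leq\beta(u)\leq\beta(s/4)$. Hence $q(u)-q(s)\leq2e(q(s))\beta(s/4)$. As $e$ is non-decreasing,
\[
B_e\big(q(s),q(u)\big)\leq\frac{(q(u)-q(s))^2}{2e(q(s))^2}\leq2\beta(s/4)^2 .
\]
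This part therefore contributes at most $8\lVert\beta\rVert^2\leq128t$, and the total is at most $200t$.
\end{proof}

\end{document}
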